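# Inverse Rendering of Convex Lambertian Surfaces Without Harmonic Truncation: Where the Albedo Is Determined, and How Well

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the separation of albedo from unknown distant lighting for a smooth convex Lambertian object of known shape. We use the exact reflection integral and let every nonnegative lighting compete. Suppose that each true lighting consists of finitely many point sources and a diffuse part that is either absent or smooth and positive, and that an explicit regularity condition holds. From one viewpoint, the albedo is then determined up to scale precisely on the silhouette, on the attached shadow boundaries, and on the regions lit in an image without diffuse light. If every image has diffuse light, within fixed bounds, the worst-case error is of order $\delta^2$, where $\delta$ is the largest distance from a visible normal to those curves. Under smooth positive lighting alone, no number of single-view images determines the albedo. Under explicit nondegeneracy conditions, two images suffice if one is lit by point sources alone, or if all normals are observed. For regular lighting, a linear program with a bound on the total light attains the $\delta^2$ error up to a term of order $\eta^{1/8}$ at noise level $\eta$.**

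***Index Terms*— Inverse rendering, Lambertian surfaces, lighting–texture ambiguity, attached shadows, zonoids, stability.**

## I. Introduction

Relighting a photographed object requires splitting its images into albedo and illumination. Depth sensors can supply the shape, but the lighting is usually unknown. One therefore needs to know how much of the albedo the images determine.

Nguyen and Do [1] answered this question for convex Lambertian objects after truncating the irradiance to nine spherical harmonics [2], [3]. For lightings of full rank, they showed that the factorization is unique exactly when the harmonic matrix has nonseparable full rank. That theorem compares the true lighting only with other members of the nine-dimensional space. A good approximation need not preserve uniqueness, so the question for physical lighting remains.

In this paper we remove the truncation. Our hypotheses concern only the true lighting. A competing explanation may use any positive albedo and any nonnegative lightings, with no smoothness or sparsity. The answer turns out to depend on shadow boundaries and darkness, which the truncation discards.

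The main contribution concerns a single viewpoint, with point sources and diffuse light that satisfy the regularity condition of Definition 1.

- The albedo is fixed, up to one scale, along the silhouette and all attached shadow boundaries. Elsewhere the error is at most a multiple of the diffuse light level times $\delta^2$ (Theorem 1).
- When each diffuse part is zero or smooth and positive, we find the exact set on which the albedo is determined. When all are smooth and positive, the order $\delta^2$ is sharp (Corollaries 1 and 2).
- For competitors of bounded total intensity, the upper bound is Hölder stable under noise, sampling and finite source size (Theorem 6).

Without point sources, smooth positive lighting leaves an infinite-dimensional ambiguity for any number of images (Theorem 2). This holds even when the nine-term model describes the true images exactly. We also give three further sufficient conditions for uniqueness, two of which need only two images (Theorems 3–5).

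Sec. II discusses earlier work. Sec. III collects facts about irradiance, and Sec. IV states the problem. Sec. V treats exact data and Sec. VI noisy data. Sec. VII concludes.

## II. Related Work

Ramamoorthi and Hanrahan [2] and Basri and Jacobs [3] introduced the harmonic description of reflection. Odd harmonics of order above one do not contribute to the irradiance [4], and identity (2) below is the spatial form of that fact. Troccoli and Allen [5] cancel the albedo by dividing two images, then fit point-source or harmonic lighting. The factorization of [1] is an instance of blind gain and phase calibration, for which Li, Lee and Bresler [6] found the optimal generic sample complexity and Ling and Strohmer [7] analyzed least squares recovery. These results assume a finite-dimensional model. As in [1] and [7], our program is linear in the reciprocal albedo.

Zhang and Yang [8] and Wang and Samaras [9] locate directional sources from the creases at attached shadow boundaries. We use the same creases, but must exclude an arbitrary albedo that imitates or cancels them. Belhumeur and Kriegman [10] described the cone of images generated by nonnegative lighting. Verbin *et al.* [11] and Yunus *et al.* [12] use moving occluders and object motion to improve the separation in practice. For unknown shape, Brahimi *et al.* [13] proved uniqueness results within the first-order harmonic model. We know of no earlier description of the albedo ambiguity in the untruncated model.

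An irradiance is the support function of a zonoid, and Lemma 1 reflects the standard description of the faces of a zonoid [14]. Lemma 2 is a form of Radon inversion, close to the representation of ReLU networks by Ongie *et al.* [15]. Theorems 3 and 4 adapt the ideas of the strong maximum principle and of Hopf's boundary lemma.

## III. Preliminaries

### A. Irradiance and Its Creases

A *lighting* is a finite nonnegative Borel measure $\mu$ on the unit sphere $\mathbb S\subset\mathbb R^3$. Its atoms are *point sources*. Its *irradiance* is

$$E_\mu(p)=\int\langle\omega,p\rangle_+\,d\mu(\omega),\qquad p\in\mathbb R^3. \tag{1}$$

This function is convex, positively homogeneous and Lipschitz with constant $\mu(\mathbb S)$. We also use (1) for signed measures. The constant density $a$ has irradiance $\pi a|p|$. The *horizon* of $n\in\mathbb S$ is the great circle $n^\perp$. If the support of $\mu$ misses it, then $E_\mu$ is linear near $n$.

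With $m_\mu=\int\omega\,d\mu$, we have

$$E_\mu(p)=\tfrac12\int|\langle\omega,p\rangle|\,d\mu+\tfrac12\langle m_\mu,p\rangle,\qquad E_\mu(p)-E_\mu(-p)=\langle m_\mu,p\rangle. \tag{2}$$

For a locally Lipschitz function $F$ with one-sided directional derivatives $D_vF$, define the second difference and the *crease* by

$$\Delta_tF(p;v)=\frac{F(p+tv)+F(p-tv)-2F(p)}{t},\qquad \kappa F(p;v)=D_vF(p)+D_{-v}F(p).$$

Thus $\Delta_tF\to\kappa F$ as $t\downarrow0$. The identity $(x+y)_++(x-y)_+-2x_+=(|y|-|x|)_+$ gives

$$\Delta_tE_\mu(p;v)=\int\Big(|\langle\omega,v\rangle|-\frac{|\langle\omega,p\rangle|}{t}\Big)_+d\mu,\qquad \kappa E_\mu(p;v)=\int_{p^\perp}|\langle\omega,v\rangle|\,d\mu. \tag{3}$$

Products obey

$$\Delta_t(FG)=F\Delta_tG+G\Delta_tF+O(t),\qquad \kappa(FG)=F\,\kappa G+G\,\kappa F. \tag{4}$$

*Lemma 1:* Let $l\in\mathbb S$. For all but countably many $n\in l^\perp$, we have $\kappa E_\mu(n;v)=|\langle l,v\rangle|\,\mu\{\pm l\}$.

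*Proof:* The sets $n^\perp\setminus\{\pm l\}$ are disjoint for distinct pairs $\pm n\in l^\perp$. Only countably many of them have positive mass. Apply (3). □

### B. Local Changes of Irradiance

*Lemma 2:* Choose coordinates with $n_0=(0,0,1)$. Let $0<r\le1$, and let $h\in C^5(\mathbb R^2)$ be supported in $|x|\le r$. There is an even signed density $\nu$ on $\mathbb S$ with

$$E_\nu(x,1)=h(x),\qquad |\nu|\le Cr^{-2}\|h(r\,\cdot)\|_{C^5},$$

where $C$ is absolute. If $h\le0$, then $\nu(\omega)\ge0$ wherever $|\langle\omega,n_0\rangle|>r$.

*Proof:* See Appendix A. □

Since $\nu$ is even, so is $E_\nu$. On $\mathbb S$ it is therefore supported in a cap about $n_0$ and in the antipodal cap.

## IV. Problem Statement

### A. From Irradiance to Images

An orthographic camera in direction $e\in\mathbb S$ views a convex body with known $C^1$ boundary. The visible normals $n(x)$ fill the interior $H^\circ$ of the hemisphere $H=\{n\in\mathbb S:\langle n,e\rangle\ge0\}$. Its boundary $R$, the *rim*, corresponds to the silhouette. Under lightings $\mu_1,\dots,\mu_J$ we observe

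$$Y_j(x)=\rho(x)E_j(n(x)),\qquad E_j=E_{\mu_j},$$

where the albedo $\rho$ is any positive function. Write $\mathbf E=(E_1,\dots,E_J)$. A normal $n$ is *lit* in image $j$ if $E_j(n)>0$. We assume throughout that every $n\in H$ is lit in some image.

Let $l\ne\pm e$ be a point source. Its *terminator* $T_l=l^\perp\cap H$ is its attached shadow boundary, a half great circle with endpoints $\pm n_l\in R$. Its *meridian* is the great circle $n_l^\perp$, which passes through $l$ and $e$. We write $v_l=e\times n_l$. This vector is tangent to the rim at $\pm n_l$, and $\langle l,v_l\rangle\ne0$. Terminators with different meridians cross in $H^\circ$.

The *shadow net* $\Gamma$ is the union of the rim and the terminators of all images. Its *mesh* is the geodesic distance

$$\delta=\max_{n\in H}\operatorname{dist}(n,\Gamma).$$

### B. The Exact Factorization

An *explanation* is a positive albedo $\rho'$ together with lightings $\mu'_1,\dots,\mu'_J$ that produce the same images. Put $E'_j=E_{\mu'_j}$ and $g=\sum_jE'_j/\sum_jE_j$. Then $g$ is Lipschitz on $H$ and has one-sided directional derivatives. We extend it to be homogeneous of degree zero. Moreover,

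$$\rho(x)/\rho'(x)=g(n(x)),\qquad \mathbf E'=g\,\mathbf E\ \text{ on }H. \tag{5}$$

Conversely, lightings with $\mathbf E'=g\mathbf E$ on $H$ and $g>0$ give an explanation.

We say that the albedo is *determined* if $g$ is constant for every explanation. The irradiances on $H$ are then determined up to the same scale. The lightings themselves need not be, by (2).

## V. Noiseless Case: Uniqueness and Ambiguity

### A. Uniqueness

*Definition 1:* Let $\mu_j=\sigma_j+\alpha_j$, where $\sigma_j$ is a finite sum of point sources and the *diffuse part* $\alpha_j$ has a density with values in $[0,a_j]$. The lightings are *regular* if:

- (R1) There are at least three point sources in all, and no two of them, from the same or different images, lie in a common plane with $e$.
- (R2) Every $n\in H$ is lit in at least two images.
- (R3) The vectors $\mathbf E(n)$ and $\mathbf E(-n)$ are linearly independent for every $n\in R$. At the endpoints of a terminator of image $j$, they remain so when their $j$th entries are deleted.

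Regularity requires $J\ge3$. It holds in the two standard situations.

*Proposition 1:* Assume (R1).

(a) If each image has one point source and no diffuse light, then (R2) implies (R3).

(b) If three of the images each have a point source and a positive diffuse density, then the lightings are regular for almost all intensities of those three sources.

*Proof:* See Appendix B. □

*Theorem 1:* Let the lightings be regular. For every explanation there is $c>0$ such that $g=c$ on $\Gamma$ and

$$\Big|\frac{g(n)}{c}-1\Big|\,E_j(n)\le C\,a_j\,\delta^2\qquad(n\in H,\ 1\le j\le J). \tag{6}$$

The constant $C$ is absolute if $\delta\le1/50$, and otherwise depends only on $\Gamma$.

The proof fixes $g$ first on the rim, then on the terminators, and finally between them. Lemmas 3 and 5 are proved in Appendices C and D.

*Lemma 3:* Let the lightings $\mu_j$ be regular. Suppose that lightings $\mu'_j$ and a function $g$ satisfy $|E'_j-gE_j|\le\eta$ on $R$ for all $j$. Then $g$ varies by at most $C'\eta$ on $R$, where $C'$ depends only on the $\mu_j$.

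*Lemma 4:* Suppose that an explanation has $g=c$ on $R$. Let $l\neq\pm e$ be a point source of image $j$. Suppose that each point of $T_l$ is lit in some image $i$ for which $\mu_i$ gives zero mass to the meridian of $l$. Then $g=c$ on $T_l$, and $\mu'_j\{\pm l\}=c\,\mu_j\{\pm l\}$.

*Proof:* Write $v=v_l$, and let $i$ be any image with no mass on the meridian. Since $E'_i=cE_i$ on the plane of the rim,

$$\kappa E'_i(n_l;v)=c\,\kappa E_i(n_l;v)=0.$$

By (3), $\mu'_i\{\pm l\}=0$.

Now take $n\in T_l$ outside the countable exceptional sets of Lemma 1, and choose such an $i$ with $E_i(n)>0$. Both $E_i$ and $E'_i=gE_i$ have zero crease at $n$, so (4) gives $\kappa g(n;v)=0$. Applying (4) and Lemma 1 to image $j$ then gives

$$\mu'_j\{\pm l\}=g(n)\,\mu_j\{\pm l\}.$$

Hence $g$ is constant on a dense subset of $T_l$. By continuity it equals its value $c$ at the endpoints. □

*Lemma 5:* Let $\Gamma$ consist of the rim and finitely many terminators, two of which cross in $H^\circ$. Let $h$ be positively homogeneous on the half-space $\langle p,e\rangle\ge0$. Suppose that $h+A|\cdot|$ is convex there, with $A\ge0$, and that $|h|\le\varepsilon$ on $\Gamma$. Then

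$$|h|\le C(\varepsilon+A\delta^2)\quad\text{on }H,$$

where $C$ is absolute if $\delta\le1/50$ and otherwise depends only on $\Gamma$.

*Proof of Theorem 1:* Lemma 3 with $\eta=0$ gives $g=c\ge0$ on $R$. By (R1) and (R2), Lemma 4 applies to every point source. Hence $g=c$ on $\Gamma$, and $\mu'_j\{\pm l\}=c\,\mu_j\{\pm l\}$ for each source $l$ of image $j$.

Put $h=E'_j-cE_j$, which equals $(g-c)E_j$ on $H$. Then

$$h+\pi ca_j|\cdot|=\big(E'_j-cE_{\sigma_j}\big)+c\big(\pi a_j|\cdot|-E_{\alpha_j}\big). \tag{7}$$

The even part of the measure $\mu'_j-c\sigma_j$ is nonnegative, so the first bracket is convex by (2). The second bracket is the irradiance of the nonnegative density $a_j-\alpha_j$, so it is convex too.

Since $h=0$ on $\Gamma$, Lemma 5 gives $|g-c|E_j\le Cca_j\delta^2$. If $c$ were zero, then $g$ would vanish on $H$, contradicting (5). □

### B. Ambiguity

*Theorem 2:* Let $J$ be arbitrary and $n_0\in H^\circ$.

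(a) Suppose that for each $j$, either $E_j$ vanishes near $n_0$, or $\mu_j$ has a smooth positive density on a neighborhood of the horizon of $n_0$. Let $\chi\ge0$ be any smooth function supported in a sufficiently small cap about $n_0$. Then for all small $\tau>0$ there is an explanation with $g=1-\tau\chi$.

(b) Suppose that each $\mu_j$ has total mass at most $b$, and consists of finitely many point sources other than $\pm e$ and a density $\alpha_j\ge a>0$ with $\|\alpha_j\|_{C^5}\le b$. Then there is an explanation with $g=1$ on $\Gamma$ and

$$g(n_0)\le1-c_0\,\frac ab\,\operatorname{dist}(n_0,\Gamma)^2,$$

where $c_0>0$ is absolute.

*Proof:* We use the coordinates of Lemma 2. The irradiance of a $C^k$ density is $C^k$ on $\mathbb S$, with norm at most a constant times that of the density, because the rotation of the normal can be transferred to the density. Light supported away from the horizon of $n_0$ contributes a linear function near $n_0$.

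(a) Each $E_j$ is smooth near $n_0$. Choose $r$ so small that the disc $|x|\le r$ represents a cap in $H^\circ$. Require also that each $E_j$ either vanish on this cap, or be smooth there with $\mu_j$ having density bounded below on the band $|\langle\omega,n_0\rangle|\le r$.

Apply Lemma 2 to $h_j(x)=-\tau\chi(x)E_j(x,1)\le0$, taking $\nu_j=0$ if $h_j=0$. The density $\nu_j$ is nonnegative off the band and is $O(\tau)$ on it. Thus $\mu'_j=\mu_j+\nu_j$ is a lighting for small $\tau$. The antipodal cap misses $H$, so $E'_j=(1-\tau\chi)E_j$ on $H$.

(b) We may assume $n_0\notin\Gamma$. Put $r=\frac12\operatorname{dist}(n_0,\Gamma)$. On the disc $|x|\le r$ the point sources contribute an affine function, so $\|E_j(\cdot,1)\|_{C^5}\le Cb$ there. Fix a smooth $\chi$ supported in the unit disc, with $0\le\chi\le\chi(0)=1$, and put

$$g=1-\tau r^2\chi(x/r).$$

Lemma 2, applied to $(g-1)E_j$, gives $|\nu_j|\le C\tau b$. Take $\tau$ to be a small absolute multiple of $a/b$. Then $g>0$ and $\mu_j+\nu_j\ge0$ for every $j$. □

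Together the two theorems locate the ambiguity and give its size.

*Corollary 1:* Let the lightings be regular, and let each diffuse part be either zero or smooth and positive. The set of normals at which every explanation has $g$ equal to its value on the rim is exactly

$$\Gamma\ \cup\bigcup_{j:\ \alpha_j=0}\{n\in H:E_j(n)>0\}.$$

In particular, the albedo is determined if and only if every normal of $H\setminus\Gamma$ is lit in an image without diffuse light.

*Proof:* Theorem 1 gives $g=c$ on this set. Let $n_0$ lie outside it. Its horizon contains no point source, so every image with diffuse light has a smooth positive density near that horizon. For any other image, $E_j$ is linear and nonnegative near $n_0$ and zero at $n_0$. It therefore vanishes near $n_0$. Apply Theorem 2(a). □

*Corollary 2:* Let the lightings be regular and as in Theorem 2(b), with $\delta\le1/50$. Then, with an absolute constant $C$,

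$$\frac1C\,\frac ab\,\delta^2\ \le\ \sup_{\text{explanations}}\ \max_H\Big|\frac gc-1\Big|\ \le\ C\,\frac ba\,\delta^2.$$

*Proof:* Use (6) with $a_j\le b$ and $E_j\ge\pi a$. For the lower bound, use Theorem 2(b) at a normal farthest from $\Gamma$. □

Suppose that there are $L$ point sources in all. The $\delta$-neighborhood in $H$ of each curve of $\Gamma$ has area at most $2\pi\delta$, so $\delta\ge1/(L+1)$. Sources on the rim with equally spaced meridians give $\delta\le\pi/(2L)$. For fixed $b/a$, the best attainable accuracy is thus of order $L^{-2}$, however many images are taken.

*Remark 1:* Take positive lightings of harmonic order at most two. The nine-term model is then exact, and under the rank conditions of [1] the factorization within that model is unique. Theorem 2(a) nevertheless gives an infinite-dimensional family of other albedos, each of which reproduces all the images exactly under nonnegative lighting.

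*Remark 2:* Lemma 2 also applies to unknown shape. Let all lightings be smooth and positive, and let the surface be smooth with positive Gauss curvature near a visible point. Perturb the depth on a small patch there by a $C^6$-small smooth function of compact support. The old and new normal maps $n$ and $\tilde n$ are diffeomorphisms onto the same set of normals. The function $E_j\circ n\circ\tilde n^{-1}-E_j$ is $C^5$-small and supported in a small cap, so Lemma 2 realizes it by a small change of lighting. The perturbed surface, with the same albedo at each pixel, then gives the same images. The uniqueness in [13] thus relies on restricting the competing lightings.

### C. Two Images

One image never suffices under our standing assumption, since any other positive irradiance explains it. Two images can suffice.

*Theorem 3:* Let $J=2$, with $E_1,E_2>0$ on $H$. Suppose that $\mu_1$ consists of finitely many point sources other than $\pm e$. Let $\mu_2$ be any lighting that gives zero mass to their meridians. Then the albedo is determined.

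*Proof:* Let $c=\max_Rg$ be attained at $n$, and let $v$ be tangent to $R$ at $n$. The function

$$\varphi(t)=(E'_1-cE_1)(n+tv)$$

satisfies $\varphi\le0=\varphi(0)$. We show that it vanishes near $0$.

If $n$ is not an endpoint of a terminator of image 1, then $\varphi$ is convex near $0$, and the claim follows. Otherwise $\kappa E_2(n;v)=0$, so (4) gives

$$E_2(n)\,\kappa g(n;v)=\kappa E'_2(n;v)\ge0.$$

Both one-sided derivatives of $g$ along $R$ are nonpositive at a maximum, so both vanish. The same is then true of $\varphi$ at $0$. As $\varphi$ is convex on each side of $0$, it again vanishes near $0$.

The set where $g=c$ is therefore open and closed in $R$, so it is all of $R$. Lemma 4, with $i=2$, now applies to every source of $\mu_1$. As in (7), $h=E'_1-cE_1$ is convex, and it vanishes on the rim and on the terminators of image 1. These sources do not all share a meridian, for then $E_1(n_l)=0$. Lemma 5 with $A=\varepsilon=0$ gives $h=0$ on $H$. □

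Next, suppose that several cameras together observe the whole surface under each of two lightings. Then (5) holds on all of $\mathbb S$. Put

$$Z=\{n\in\mathbb S:\ \det[\mathbf E(n),\mathbf E(-n)]=0\}.$$

This set can be read from the images, because the albedo only rescales the two columns.

*Theorem 4:* Suppose that all normals are observed under two arbitrary lightings, and that each normal is lit by at least one of them. If $Z$ has empty interior and contains no great circle, then the albedo is determined.

*Proof:* By (2), the maps

$$Mn=\mathbf E(n)-\mathbf E(-n),\qquad M'n=g(n)\mathbf E(n)-g(-n)\mathbf E(-n)$$

are linear. The map $M$ has rank two, since otherwise it would vanish on a great circle, which would lie in $Z$. The quadratic form $Q(n)=\det[Mn,M'n]$ vanishes on $Z$.

Suppose that $Q\ne0$. The determinant defining $Z$ is an odd function, so $Z$ meets every great circle. Hence $Q$ is not definite on any plane, and is therefore a product of two real linear forms. Thus $Z\subset G_1\cup G_2$ for great circles $G_1,G_2$.

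If $G_1\ne G_2$, choose $p_k\in G_k\setminus Z$ outside $G_1\cap G_2$. This is possible because $Z$ is closed and contains neither circle. Since $Z=-Z$, the great circle through $p_1$ and $p_2$ misses $Z$. If $G_1=G_2$, any other great circle through a point of $G_1\setminus Z$ misses $Z$. Both cases are impossible, so $Q=0$.

The rows of $M$ are independent linear forms, so $Q=0$ forces $M'=cM$ for some $c$. Therefore

$$(g(n)-c)\,\mathbf E(n)=(g(-n)-c)\,\mathbf E(-n).$$

This gives $g=c$ off $Z$, and by continuity everywhere. □

For the lightings of Remark 1, the determinant defining $Z$ is a cubic form. If it has no real linear factor, two all-round images achieve what no number of single-view images can.

### D. Extended Sources

Theorem 2(a) shows that one horizon surrounded by smooth light in every image prevents uniqueness. The next result goes in the opposite direction and needs no point sources.

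*Theorem 5:* Suppose that every $n\in H$ is lit in some image $j$ for which $\operatorname{supp}\mu_j$ misses the horizon of $n$. Suppose also that the cones

$$\{x\mathbf E(n)+y\mathbf E(-n):x,y\ge0\},\qquad n\in R,$$

have no nonzero vector in common. Then the albedo is determined from the single view.

*Proof:* Near each $n\in H$ some $E_j$ is linear and positive. For that $j$ and any constant $c$, the function $E'_j-cE_j$ is convex near $n$. A convex function with an interior maximum is locally constant. Applied in the plane of the rim, this shows that $g$ equals a constant $c$ on $R$. Applied in $H^\circ$, it shows that either $g$ is constant or $g<c$ throughout $H^\circ$.

Assume the latter. For $n\in R$, the function $t\mapsto(E'_j-cE_j)(n+te)$ is convex near $0$, zero at $0$, and negative for small $t>0$. Hence $u(n)=-D_eg(n)>0$. Also,

$$D_e\mathbf E'(n)=c\,D_e\mathbf E(n)-u(n)\mathbf E(n).$$

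For any lighting $\mu$, (2) gives

$$D_eE_\mu(n)+D_eE_\mu(-n)=\kappa E_\mu(n;e)+\langle m_\mu,e\rangle.$$

By Lemma 1 with $l=e$, the right side is constant on $R$ outside a countable set. Consequently $u(n)\mathbf E(n)+u(-n)\mathbf E(-n)$ equals one fixed vector for a dense set of $n$.

That vector is nonzero, since $\mathbf E$ is nonnegative and nonzero on $R$. For the same reason the coefficients $u(\pm n)$ are bounded on that set. By continuity the vector lies in every cone, a contradiction. □

For example, take three images lit by congruent small uniform discs, spaced $120^\circ$ apart around $e$ at a common elevation strictly between the rim and $e$. Every normal of $H$ has one disc strictly above its horizon. For rim normals near the azimuth of the first disc, $\mathbf E(n)$ is a multiple of $(1,0,0)$, while the last two entries of $\mathbf E(-n)$ have a varying ratio. A vector common to the cones thus has its last two entries zero, and by symmetry it vanishes.

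## VI. Noisy Case: Stability and Recovery

### A. Stability

*Theorem 6:* Let the lightings $\mu_j$ be regular, and fix $n_*\in R$ and $\Lambda>0$. Suppose that lightings $\mu'_j$ of mass at most $\Lambda$ and a function $g$ satisfy

$$|E'_j-gE_j|\le\eta\le1\quad\text{on }H\qquad(1\le j\le J).$$

Put $c=\sum_jE'_j(n_*)/\sum_jE_j(n_*)$. Then

$$|g-c|\,E_j\le C\,c\,a_j\delta^2+C_1\eta^{1/8}\quad\text{on }H,$$

where $C$ is as in Theorem 1, and $C_1$ depends only on the $\mu_j$ and $\Lambda$.

*Proof:* Implied constants depend on the $\mu_j$ and $\Lambda$. Replacing $g$ by $\sum E'_j/\sum E_j$ changes it by $O(\eta)$, so we may assume that $g$ is bounded and Lipschitz. Lemma 3 gives $g=c+O(\eta)$ on $R$. Write $\eta=\varepsilon^8$ and $r=\varepsilon^4$. We may assume that $\varepsilon$ is positive and small.

Fix a source $l$ of image $j$, and put $v=v_l$. Let $q$ be the midpoint of $T_l$, so that $n_l,q$ is an orthonormal basis of the plane orthogonal to $l$. Write

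$$\omega_1=\langle\omega,v\rangle,\quad\omega_2=\langle\omega,n_l\rangle,\quad\omega_3=\langle\omega,q\rangle,\qquad N=\{\omega\in\mathbb S:|\omega_2|,|\omega_3|\le r\}.$$

The set $N$ lies within $O(r)$ of $\pm l$. With $\lambda=|\langle l,v\rangle|$, we have $|\omega_1|=\lambda+O(r)$ on $N$. Put $w_i=\lambda\mu_i\{\pm l\}$, which is zero for $i\ne j$.

*Step 1: the rim controls the light near $l$.* For small $s$, (3) and (R1) give $\Delta_sE_i(n_l;v)=w_i+O(s)$. Since $E'_i=cE_i+O(\eta)$ on $R$,

$$\int\big(|\omega_1|-|\omega_2|/s\big)_+\,d\mu'_i=cw_i+O(s+\eta/s).$$

Take $s=4r/\lambda$. The integrand is then at least $\lambda/4$ on $N$. Doubling $s$ decreases it nowhere, and increases it by $|\omega_2|/(2s)$ on $N$. As $\eta=r^2$, these two observations give

$$\mu'_i(N)=O(r)\quad(i\ne j),\qquad\int_N|\omega_2|\,d\mu'_j=O(r^2). \tag{8}$$

*Step 2: second differences along the terminator.* Let $I\subset T_l$ be an arc of length $\varepsilon$ whose points $p=yn_l+zq$ have $z\ge\varepsilon$. At $p$ we use the step $t=\varepsilon^6z\in[\varepsilon^7,\varepsilon^6]$.

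A direction $\omega\notin N$ contributes to $\Delta_t$ in (3) only if $|\langle\omega,p\rangle|\le\varepsilon^6$. The set of such $p$ has length $O(\varepsilon^6/r)=O(\varepsilon^2)$. The contribution of $\mathbb S\setminus N$, summed over all $2J$ lightings, thus has mean $O(\varepsilon)$ over $I$. Choose $p\in I$ where it is $O(\varepsilon)$.

On $N$, the quantity $|\langle\omega,p\rangle|/t$ differs from $|\omega_3|/\varepsilon^6$ by at most $|\omega_2|/\varepsilon^7$. By (8), at the chosen $p$ and in direction $v$,

$$\Delta_tE_i=w_i+O(\varepsilon)\ \ (\text{all }i),\qquad\Delta_tE'_i=O(\varepsilon)\ \ (i\ne j),\qquad\Delta_tE'_j=\tilde w+O(\varepsilon).$$

Here

$$\tilde w=\int_N\big(|\omega_1|-|\omega_3|/\varepsilon^6\big)_+\,d\mu'_j$$

does not depend on $I$.

*Step 3: the ratio on the terminator.* Since $t+\eta/t=O(\varepsilon)$, (4) gives

$$\Delta_tE'_i=g(p)\,\Delta_tE_i+E_i(p)\,\Delta_tg+O(\varepsilon).$$

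By (R2) and compactness, $E_i(p)$ exceeds a fixed positive constant for some $i\ne j$. Hence $\Delta_tg=O(\varepsilon)$. The equation for $i=j$ now gives $g(p)w_j=\tilde w+O(\varepsilon)$.

Every point of $T_l$ is within $O(\varepsilon)$ of such a $p$, so this estimate holds on all of $T_l$. Comparing with the endpoints, we get $g=c+O(\varepsilon)$ on $T_l$ and $\tilde w=cw_j+O(\varepsilon)$. Since $\tilde w\le(\lambda+O(r))\,\mu'_j(N)$,

$$\mu'_j(N)\ge c\,\mu_j\{\pm l\}-O(\varepsilon).$$

*Step 4: interpolation.* For each source $l$ of image $j$, move the mass of $\mu'_j$ in $N$ to the nearer of $\pm l$, and add mass $O(\varepsilon)$ at $l$. The sets $N$ of different sources are disjoint. We obtain a lighting $\mu''_j$ with

$$\mu''_j\{\pm l\}\ge c\,\mu_j\{\pm l\},\qquad E_{\mu''_j}=E'_j+O(\varepsilon)\ \text{ on }\mathbb S.$$

Put $h=E_{\mu''_j}-cE_j$. As in (7), $h+\pi ca_j|\cdot|$ is convex. Also $h=(g-c)E_j+O(\varepsilon)$ on $H$, so $h=O(\varepsilon)$ on $\Gamma$. Lemma 5 completes the proof. □

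### B. Recovery by Linear Programming

Let the lightings be regular, and let $\rho$ lie between two positive constants. Suppose that we have measurements $\tilde Y_j(x)$, with errors at most $\eta$, at finitely many pixels whose normals are $\eta$-dense in $H$. Fix a finite $\eta$-dense grid of light directions and a constant $\Lambda$.

We seek numbers $z(x)\in[0,\Lambda]$ and lightings $\mu'_j$ on the grid, each of mass at most $\Lambda$, such that

$$\big|z(x)\tilde Y_j(x)-E'_j(n(x))\big|\le\Lambda\eta\quad\text{for all }x,j,\qquad\sum_jE'_j(n_*)=1. \tag{9}$$

All constraints are linear.

*Corollary 3:* Let $\Lambda$ be large enough, depending only on the true scene, and let $\eta$ be small. Then (9) is feasible. With $c=1/\sum_jE_j(n_*)$, every solution satisfies

$$\Big|\frac{z(x)\rho(x)}{c}-1\Big|\,E_j(n(x))\le Ca_j\delta^2+O(\eta^{1/8})\quad\text{for all }x,j.$$

*Proof:* Moving the true lightings to the grid changes each irradiance by $O(\eta)$. After rescaling, these lightings and a multiple of $1/\rho$ satisfy (9).

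For any solution, put $g=\sum E'_j/\sum E_j$. At the pixels, $z\rho=g+O(\eta)$ and $E'_j=gE_j+O(\eta)$. The second estimate extends to $H$ by Lipschitz continuity. Apply Theorem 6. □

Spreading each source over a cap of radius $\eta$ changes the images by $O(\eta)$. The corollary therefore also covers small sources of finite size. The program does not need to know the number or the positions of the sources.

## VII. Concluding Remarks

We have described the lighting–texture ambiguity of a convex Lambertian object in the exact reflection model. For regular point-plus-diffuse lighting, with each diffuse part zero or smooth and positive, Corollary 1 gives the precise set on which one view determines the albedo. When every image has such diffuse light, accuracy is governed by the mesh of the shadow boundaries, and further images without point sources cannot improve its order.

Several questions remain. Theorems 2 and 5 do not settle all extended sources, since a horizon may be partly dark in every image. We do not claim that the exponent $1/8$ is sharp, and we report no experiments. For a smooth nonconvex object, the points on the convex hull receive neither cast shadows nor interreflections, so the uniqueness results apply to the albedo at those points. The ambiguity results do not carry over, because concavities may supply further information.

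## Appendix A: Proof of Lemma 2

First let $r=1$. For $\theta$ on the unit circle, define

$$P_\theta(t)=\frac1{8\pi^2}\int_{\mathbb R}\hat h(s\theta)\,|s|\,e^{ist}\,ds.$$

Fourier inversion in polar coordinates gives $h(x)=\int P_\theta(\theta\cdot x)\,d\theta$. Since $|\hat h(\xi)|\le C\|h\|_{C^5}(1+|\xi|)^{-5}$, the function $P_\theta$ is $C^2$, with $|P''_\theta|\le C\|h\|_{C^5}$.

Away from $t=0$, the integral $\int|s|e^{ist}ds$ equals $-2/t^2$ in the sense of distributions. Hence, for $|t|>1$,

$$P_\theta(t)=-\frac1{4\pi^2}\int\frac{h(x)\,dx}{(t-\theta\cdot x)^2},\qquad P''_\theta(t)=-\frac3{2\pi^2}\int\frac{h(x)\,dx}{(t-\theta\cdot x)^4}.$$

Thus $|P''_\theta(t)|\le C\|h\|_{C^5}(1+|t|)^{-4}$. If $h\le0$, then $P''_\theta(t)\ge0$ for $|t|>1$.

For general $r$, rescaling gives

$$|P''_\theta(t)|\le Cr^{-2}\|h(r\,\cdot)\|_{C^5}(1+|t|)^{-4},$$

and the sign statement holds for $|t|>r$. Since $P_\theta$ and $P'_\theta$ vanish at infinity, two integrations give

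$$h(x)=\iint(\theta\cdot x-t)_+\,P''_\theta(t)\,dt\,d\theta.$$

Substitute $\omega=(\theta,-t)/\sqrt{1+t^2}$, for which $d\omega=(1+t^2)^{-3/2}\,dt\,d\theta$. Then $h(x)=E_\nu(x,1)$ with

$$\nu(\omega)=(1+t^2)^2P''_\theta(t).$$

This density obeys the stated bound. It is even because $P_{-\theta}(-t)=P_\theta(t)$. Finally, $|\langle\omega,n_0\rangle|>r$ implies $|t|>r$. □

## Appendix B: Proof of Proposition 1

(a) The vectors $\mathbf E(n)$ and $\mathbf E(-n)$ have disjoint supports and are nonzero, so they are independent. At an endpoint of the terminator of image $j$, their $j$th entries are already zero.

(b) Number the three images $1,2,3$. Their irradiances are positive, so (R2) holds. Let $l_i$ be the chosen sources, with intensities $w_i$, and put $q_i=E_i(n)/E_i(-n)$. Where $\langle l_i,n\rangle\ne0$, the ratio $q_i$ is strictly monotone in $w_i$, and $w_i$ is a locally Lipschitz function of $(n,q_i)$.

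Failure of (R3) at a rim point that is not an endpoint forces $q_1=q_2=q_3$. The triple $(w_1,w_2,w_3)$ then lies in a locally Lipschitz image of a two-dimensional set, which has measure zero.

At an endpoint $n$ of a terminator of image $j$, choose two indices $i,k\in\{1,2,3\}\setminus\{j\}$. By (R1), neither $l_i$ nor $l_k$ is orthogonal to $n$. Failure of (R3) forces $q_i=q_k$, again a condition of measure zero. There are only finitely many endpoints. □

## Appendix C: Proof of Lemma 3

For a linear map $B$ from the plane of the rim to $\mathbb R^J$, define the seminorm

$$\|B\|_*=\max_{n\in R}\operatorname{dist}\big(Bn,\ \operatorname{span}\{\mathbf E(n),\mathbf E(-n)\}\big).$$

By (2) and (R3), the map $Mn=\mathbf E(n)-\mathbf E(-n)$ is linear and injective on this plane. We claim that $\|B\|_*=0$ only when $B$ is a multiple of $M$.

Suppose that $\|B\|_*=0$. By (R3) and the oddness of $B$, there is a unique function $\gamma$, homogeneous of degree zero, with

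$$Bp=\gamma(p)\mathbf E(p)-\gamma(-p)\mathbf E(-p).$$

It is a smooth function of $\mathbf E(p)$, $\mathbf E(-p)$ and $Bp$. Hence it is locally Lipschitz and has one-sided derivatives.

Let $l$ be a source of image $j$, and take creases at $n_l$ in the direction $v_l$. By (3) and (R1), the creases of $\mathbf E$ at $n_l$ and $-n_l$ equal the same vector $\mathbf w$, a positive multiple of the $j$th coordinate vector. Since $B$ has no crease, (4) gives

$$\big(\gamma(n_l)-\gamma(-n_l)\big)\mathbf w+\kappa\gamma(n_l;v_l)\,\mathbf E(n_l)-\kappa\gamma(-n_l;v_l)\,\mathbf E(-n_l)=0.$$

The three vectors are independent by (R3). Therefore $\gamma(n_l)=\gamma(-n_l)$, and $Bn_l=\gamma(n_l)Mn_l$.

By (R1), there are three pairwise nonparallel vectors $n_l$. Each is a combination of the other two with nonzero coefficients. Since $M$ is injective, the three values $\gamma(n_l)$ coincide. This proves the claim.

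Now the linear map $M'n=\mathbf E'(n)-\mathbf E'(-n)$ satisfies $\|M'\|_*=O(\eta)$. The space of maps is finite-dimensional, so $M'=cM+O(\eta)$ for some $c$. Thus

$$(g(n)-c)\,\mathbf E(n)-(g(-n)-c)\,\mathbf E(-n)=O(\eta)\quad\text{on }R.$$

By (R3) and compactness, the two vectors are uniformly independent. Hence $g=c+O(\eta)$ on $R$. □

## Appendix D: Proof of Lemma 5

The function $F=h+A|\cdot|$ is convex and positively homogeneous, hence subadditive.

*Constant depending on $\Gamma$.* Let two terminators, with endpoints $\pm n_1$ and $\pm n_2$, cross at $p_0\in H^\circ$. Every $n\in H$ is a nonnegative combination of $p_0,\pm n_1,\pm n_2$, with coefficients bounded in terms of $\Gamma$. So $F\le C(\varepsilon+A)$ on $H$.

With $\lambda=1/\langle p_0,e\rangle$, the vector $\lambda p_0-n$ lies in the half-space. Hence

$$F(n)\ge\lambda F(p_0)-F(\lambda p_0-n)\ge-C(\varepsilon+A).$$

This proves the bound, since $\delta>0$ depends only on $\Gamma$.

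*Upper bound for $\delta\le1/50$.* Let $n\in H\setminus\Gamma$. Its component in $H\setminus\Gamma$ is spherically convex. Take two perpendicular great circles through $n$. If each contained an arc of length $5\delta$ that starts at $n$ and stays in the component, then the component would contain the right triangle spanned by these arcs. That triangle has inradius greater than $\delta$, contradicting the definition of $\delta$.

One of the two circles therefore meets $\Gamma$ within distance $5\delta$ on both sides of $n$, at points $p_1$ and $p_2$. Write $n=\lambda_1p_1+\lambda_2p_2$ with $\lambda_k\ge0$. Taking the inner product with $n$ gives $\lambda_1+\lambda_2\le1/\cos5\delta$. Hence

$$h(n)\le\frac{\varepsilon+A}{\cos5\delta}-A\le C(\varepsilon+A\delta^2).$$

*Lower bound for $\delta\le1/50$.* Given $n\in H$, we choose $p\in\Gamma$ at a distance $\vartheta\le3\delta$ from $n$ such that the reflected point $\bar n=2p\cos\vartheta-n$ lies in $H$.

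If $n$ is within $\pi/4$ of $e$, a nearest point of $\Gamma$ will do. Otherwise, move $n$ by $2\delta$ toward $e$, and let $p$ be a point of $\Gamma$ nearest to the result. Then $\langle p,e\rangle\ge\langle n,e\rangle$ and $2\cos\vartheta\ge1$, so $\bar n\in H$.

Subadditivity gives $F(n)+F(\bar n)\ge2F(p)\cos\vartheta$. Therefore

$$h(n)\ge-2\varepsilon-2A(1-\cos\vartheta)-h(\bar n)\ge-C(\varepsilon+A\delta^2),$$

by the upper bound at $\bar n$. □
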